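\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{A Change-of-Measure Proof of the Dynamical Solution of the On-Line Minority Game with Non-Degenerate Decision Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coolen and Heimel derived closed equations for the correlation and response functions of the on-line minority game from a formal saddle-point calculation. We prove these equations on finite time intervals. The proof rests on an exact product formula for the likelihood ratio between the game and a copy in which one trader tosses a coin. It uses no path integrals, no perturbation of the other traders, and no state evolution theorem. We assume that the noise never makes a decision certain. The mean decision must be a Lipschitz function of the score, or else Lipschitz plus non-decreasing, in which case the initial scores must have a bounded density. Both additive and multiplicative noise are thereby included. The noiseless game is not: for a bounded initial density we reach its equations, but only by removing the noise after the thermodynamic limit.
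\end{abstract}

\section{Introduction}

In the minority game \cite{CZ} a large number $N$ of traders repeatedly choose between two actions, and those on the less popular side win. Each trader owns two fixed random strategies and keeps a score of their relative success. The game became accessible to statistical mechanics once the market history had been replaced by random public information \cite{Cav} and decision noise had been introduced \cite{CGGS}. Its stationary states were then studied with replicas \cite{CMZ}, and the dynamics of a batch version with generating functionals \cite{HC}.

The on-line game, in which the scores are updated after every round, was solved by Coolen and Heimel \cite{CH}. They found that for $N\to\infty$ each trader follows an effective process with a retarded self-interaction and a coloured Gaussian noise, both determined by the correlation and response functions of that same process. Their derivation is formal. It applies the saddle-point method to a path integral in which the number of order parameters diverges with $N$. Rigorous dynamical mean-field theory has since been developed for learning algorithms \cite{CCM,FW,DGPZ}, but these works require Lipschitz updates, whereas traders take binary decisions. We know of no rigorous treatment of the equations of \cite{CH}.

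In this paper we use the decision noise itself to remove a trader from the market. There are three steps. (i) In every round a finite fraction of the traders effectively toss coins. One further trader can be hidden among them, at the price of an explicit likelihood ratio, while all other trajectories stay exactly the same. (ii) For large $N$ this ratio becomes a Gaussian shift, and the shift is the retarded self-interaction. (iii) The total bid is an average over exchangeable traders. This gives one linear identity, from which causality and symmetry extract both kernels. The remaining estimates justify what a saddle-point calculation takes for granted: that the noise is Gaussian, and that the equations are well posed.

Our theorem falls short of the range claimed in \cite{CH} in two respects. It needs noise that never makes a decision certain, which excludes the noiseless game. It also needs a mild regularity condition, which for discontinuous decision rules includes a bounded density of initial scores.

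\section{Definitions}

\subsection{The Game}

There are $N$ traders and $p=\alpha N$ values $\mu$ of the public information. The two strategies of trader $i$ are $\omega_i^\mu\pm\xi_i^\mu$, where the pairs $(\omega_i^\mu,\xi_i^\mu)$ are independent and uniform on $\{(\pm1,0),(0,\pm1)\}$. The initial scores $q_i(0)$ are independent with law $p_0$.

We use the continuous time of \cite{CH}, and write $2\gamma$ for the learning rate. Each $\mu$ is presented at the points of an independent Poisson process of rate $1/\gamma$. In round $\ell$, at time $t_\ell$ and with information $\mu=\mu_\ell$, every trader draws fresh noise $z_i$ and takes the decision $\sigma_i=\sigma[q_i,z_i]\in\{-1,1\}$. The total bid and the update are
\begin{equation}
A_\ell=\frac1{\sqrt N}\sum_i(\omega_i^\mu+\xi_i^\mu\sigma_i),
\qquad
q_i\to q_i-\frac{2\gamma}{\sqrt N}\,\xi_i^\mu A_\ell .
\end{equation}
Between rounds $\dot q_i=\theta(t)$. We fix a horizon $t_*$ and a field $\theta\in L^2[0,t_*]$.

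The noise enters only through the mean decision $m(q)=\E\,\sigma[q,z]$. We assume:
\begin{enumerate}
\item[(H1)] $\sup_{|q|\le k}|m(q)|<1$ for every $k$.
\item[(H2)] Either $m$ is Lipschitz, or $m$ is the sum of a Lipschitz function and a bounded non-decreasing function $m_1$, and $p_0$ has a bounded density.
\end{enumerate}
For Gaussian or logistic $z$ and any $T>0$, this covers additive noise $\sgn[q+Tz]$ with arbitrary $p_0$. It covers multiplicative noise $\sgn[q]\,\sgn[1+Tz]$ whenever $p_0$ has a bounded density.

\subsection{The Closed Equations}

Kernels act on $L^2[0,t_*]$, with identity $I$ and transpose $\dagger$. We call $(C,G)$ \emph{admissible} if $C$ is continuous and positive semi-definite with $|C|\le1$, and $G$ is bounded and causal, i.e.\ $G(t,s)=0$ for $s\ge t$. Put $D(t,s)=1+C(t,s)$, $R=(I+G)^{-1}$ and
\begin{multline}\label{Sigma}
\Sigma(s_0,s_0')=\sum_{k,l\ge0}(-1)^{k+l}\int
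\prod_{i=1}^k ds_i\,G(s_{i-1},s_i)\prod_{j=1}^l ds_j'\,G(s'_{j-1},s'_j)\\
\times D(s_k,s_l')\prod_{i=0}^k\prod_{j=0}^l\big[1+\gamma\delta(s_i-s_j')\big].
\end{multline}
As in \cite{CH}, $D(s_k,s'_l)$ is read as $2$ here when a delta function identifies its arguments, since $\sigma^2=1$. The effective process is
\begin{equation}\label{eff}
\dot q(t)=\theta(t)-\alpha\int_0^t\!ds\,R(t,s)\,m(q(s))+\sqrt\alpha\,\eta(t),
\end{equation}
where $q(0)$ has law $p_0$ and $\eta$ is independent centred Gaussian noise with covariance $\Sigma$. It is understood as the limit in law of its Euler scheme, in which $m(q(s))$ is frozen on intervals of length $\delta$. The closed equations are
\begin{equation}\label{closed}
C(t,s)=\E\,m(q(t))\,m(q(s)),\qquad
G(t,s)=\frac{\delta\,\E\,m(q(t))}{\delta\theta(s)},
\end{equation}
with the derivative taken at fixed $R$ and $\Sigma$.

\begin{theorem}
Assume (H1) and (H2). Then \eqref{closed} has exactly one admissible solution. As $N\to\infty$, the disorder-averaged finite-dimensional distributions of $q_1$ on $[0,t_*]$ converge to those of \eqref{eff}. If trader $1$ alone receives another field $\theta'\in L^2$, they converge to those of \eqref{eff} with field $\theta'$ and the same $R$ and $\Sigma$.
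\end{theorem}

Thus $C$ is the limiting correlation of a trader's decisions at distinct times, and $G$ is the response of the limiting mean decision to the trader's own field. Below, $K$ denotes constants independent of $N$, and $\approx$ means that the difference tends to zero in probability.

\section{Microscopic Probabilistic Description}

\subsection{Cumulative Bids}

For $f,g\in\mathbb R^p$ let $\bra f,g\ket=p^{-1}\sum_\mu f^\mu g^\mu$. We single out trader $1$, with field $\theta'$, and write $q_t=q_1(t)$, $m_t=m(q_t)$, $\bmm_t=(1,m_t)$ and
\[
\bX(f)=\big(O(f),X(f)\big)=\frac2{\sqrt N}\sum_\mu(\omega_1^\mu,\xi_1^\mu)f^\mu .
\]
The same notation with an index $i$ refers to trader $i$. Define
\[
Y_t^\mu=\gamma\!\!\sum_{\ell:\ \mu_\ell=\mu,\ t_\ell\le t}\!\!A_\ell,\qquad
a_t^\mu=\frac1{\sqrt N}\sum_{i\ge2}\big[\omega_i^\mu+\xi_i^\mu m(q_i(t))\big],\qquad
M_t=Y_t-\int_0^t a_s\,ds,
\]
so that
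\begin{equation}\label{qY}
q_t=q_0+\int_0^t\theta'-X(Y_t).
\end{equation}
Let $Y^*$ be defined like $Y$, with $|A_\ell|$ in place of $A_\ell$. We also need the scalars
\[
c_t=\frac1N\sum_{i\ge2}m(q_i(t))^2,\qquad
\zeta_t=\frac1{N^2}\sum_\mu(a_t^\mu)^4,\qquad
U_t=\frac1{N^2}\sum_\mu(Y_t^{*\mu})^4 .
\]

Let $\Prob$ be the law of the game. Let $\Prob_0$ be the law of the game in which the bid of trader $1$ is replaced by a fair coin, while its score is still updated. The following bounds hold under both.

An $N\times p$ matrix with independent centred entries in $[-1,1]$ has operator norm at most $K(\sqrt N+\sqrt p+x)$ with probability $1-2e^{-x^2}$ \cite[Theorem 4.4.5]{Ver}. So $\Gamma=N^{-1/2}(\|\omega\|_{\rm op}+\|\xi\|_{\rm op})$ has bounded moments, and $\Gamma\le K$ with probability tending to one. We have
\begin{equation}\label{apriori}
\|a_t\|\le K\Gamma,\qquad
\frac1N\sum_i|\bX_i(f)|^2\le K\Gamma^2\|f\|^2,\qquad
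\E\big[\|Y^*_t-Y^*_s\|^2\,\big|\,\omega,\xi\big]\le K(1+\Gamma^2)|t-s| .
\end{equation}
For the last bound, split $Y^*$ into its compensator and a martingale, and note that a bid on $\mu$ has conditional second moment at most $K(1+(a^\mu)^2)$.

\subsection{The Likelihood Ratio}

In a round with information $\mu$, the bid of trader $i$ is a sign with mean $\beta=\omega_i^\mu+\xi_i^\mu m(q_i)$. We generate it as follows: with probability $1-|\beta|$ the trader tosses a fair coin, and otherwise bids $\sgn\,\beta$. Consider the group formed by trader $1$ and the tossers among $i\ge2$. Let $n_\ell$ be its size, $u_\ell$ its average bid, and $\beta_\ell$ the value of $\beta$ for trader $1$.

The \emph{environment} consists of the clocks, the strategies and initial scores of traders $i\ge2$, the groups, and the averages $u_\ell$. It determines all total bids and all $q_i$ with $i\ge2$. Under $\Prob_0$ it is independent of $(q_0,\omega_1,\xi_1)$, and its law does not involve $\theta'$.

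Under $\Prob_0$ the group tosses $n_\ell$ fair coins. Giving the first coin $b$ the mean $\beta_\ell$ multiplies probabilities by $1+\beta_\ell b$, and by symmetry the mean of $b$ given $u_\ell$ is $u_\ell$. Hence, for the joint law of the environment and $(q_0,\omega_1,\xi_1)$, we have exactly
\begin{equation}\label{LR}
\Lambda_N=\frac{d\Prob}{d\Prob_0}=\prod_\ell(1+u_\ell\beta_\ell).
\end{equation}

The groups are large: $N/\min_\ell n_\ell$ is tight under both laws. Indeed, by \eqref{apriori} there is a $k$ such that, with probability as close to one as we wish, at no time do more than $N/6$ traders have $|q_i|>k$. With probability tending to one, each $\mu$ has at least $N/3$ traders with $\xi_i^\mu\ne0$. By (H1), a fixed fraction of the traders then toss with probability bounded away from zero. Hoeffding's inequality and a union bound over the $O(N)$ rounds give the claim.

Under $\Prob_0$, given the past and the group, $u_\ell$ has mean $0$ and variance $1/n_\ell$. So $\E_0[\Lambda_N^2e^{-\sum_\ell1/n_\ell}]\le1$, and for every event $F$ and every $k$,
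\begin{equation}\label{contig}
\Prob(F)\le\Prob\Big(\sum_\ell1/n_\ell>k\Big)+e^{k/2}\,\Prob_0(F)^{1/2}.
\end{equation}
Thus $\Lambda_N$ is uniformly integrable, and relations $\approx$ pass from $\Prob_0$ to $\Prob$.

Under $\Prob_0$ the initial score $q_0$ is independent of the other terms in \eqref{qY}. So (H2) and \eqref{apriori} give
\begin{equation}\label{cont}
\E_0|m_t-m_s|\le K\,\E_0|q_t-q_s|\le K|t-s|^{1/2}.
\end{equation}
For $\theta'=\theta$, \eqref{contig} and exchangeability extend this continuity in probability to all traders under $\Prob$. By the operator norm bound, $Y,Y^*,a,c,\zeta$ and $U$ are then continuous in probability, uniformly in $N$.

\subsection{Martingale Relations}

The coins define one more vector,
\[
W_t^\mu=\sqrt N\sum_{\ell:\ \mu_\ell=\mu,\ t_\ell\le t}u_\ell .
\]
With probability tending to one, $|u_\ell|\le N^{-1/2}\log N$ for all $\ell$ and no $\mu$ is presented more than $\log N$ times. In that case $|W^\mu_t|\le\log^2N$. We claim that
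\begin{align}
&\bra f,W_t-W_s\ket\approx0\qquad(s\le t,\ f\in\{Y_s,a_s,W_s\}),\label{R1}\\
&\alpha\|W_t\|^2\approx\sum_{t_\ell\le t}u_\ell^2\approx\sum_{t_\ell\le t}1/n_\ell,
\qquad\bra M_t,W_s\ket\approx s\wedge t,\label{R2}\\
&\bra M_s,M_t\ket\approx\gamma\int_0^{s\wedge t}\Big[\|a_v\|^2+\tfrac12(1-c_v)\Big]dv
\qquad\text{if }\int_0^{t_*}\!\zeta\approx0.\label{R3}
\end{align}

Under $\Prob_0$, $M$ is a martingale and so is $W$. We apply the product rule, and use that a martingale is negligible when its predictable bracket is. For adapted $f$ with $\int\|f\|^2$ tight, the bracket of $\int\bra f,dW\ket$ is $O(1/N)$ in probability. The bracket of $\int\bra f,dM\ket$ is at most $Kp^{-2}\int\sum_\mu(f^\mu)^2(1+(a^\mu)^2)$. This vanishes for $f=W$, and also for $f=M$ if $\int\zeta\approx0$, since $(a^\mu)^2\le N\sqrt\zeta$.

There remain the products of jumps: $\alpha^{-1}\sum u_\ell^2$, $\gamma p^{-1}\sum\sqrt NA_\ell u_\ell$ and $\gamma^2p^{-1}\sum A_\ell^2$. These may be replaced by their compensators, the brackets being of order $1/N$, $1/N$ and $1/N+\int\zeta$. The conditional mean of $\sqrt NA_\ell u_\ell$ is exactly $1$. That of $A_\ell^2$, averaged over $\mu$, is $\|a\|^2+\frac12(1-c)+o(1)$, because every trader has $p/2+o(p)$ non-zero $\xi_i^\mu$. This proves \eqref{R1}--\eqref{R3}.

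Finally, let $Y^1$ be $Y$ with all coordinates set to zero except those presented exactly once in $[0,t_*]$. A first presentation uses fresh strategy entries. Given the clocks, the corresponding bids are therefore independent normalized sums of $N$ fair signs. Hence $\max_\mu|Y_t^{1\mu}|/\sqrt N\approx0$ and
\begin{equation}\label{once}
2\alpha\bra Y^1_s,Y^1_t\ket\approx\kappa_0\,(s\wedge t),\qquad
\kappa_0=2\alpha\gamma e^{-t_*/\gamma}.
\end{equation}

\section{Properties of the Single-Agent Equation}

This section does not involve $N$ and does not use (H1).

\subsection{Closed Form of the Noise Covariance}

\begin{lemma}\label{L1}
Let $(C,G)$ be admissible, let $r=R-I$, and let $V$ solve
\begin{equation}\label{V}
V(t)=1+(rD)(t,t)+\tfrac12(rDr^\dagger)(t,t)+\gamma\int_0^t r(t,s)^2V(s)\,ds .
\end{equation}
(a) We have $\Sigma=R(D+2\gamma V)R^\dagger$, where $V$ acts by multiplication. Moreover $V(t)\ge e^{-t/\gamma}$ and $\alpha\Sigma\ge\kappa_0I$.

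\noindent(b) In any Hilbert space, let $Y_t=\int_0^ta+M_t$ with $\|a_t\|$ bounded, and let $x_t=a_t+\int G(t,s)\,dY_s$. Suppose that
\begin{equation}\label{gram}
\begin{gathered}
\bra x_s,x_t\ket=\tfrac12D(s,t),\qquad \bra M_s,x_t\ket=0,\\
\bra M_s,M_t\ket=\gamma\int_0^{s\wedge t}\big[1+\|a_v\|^2-\tfrac12D(v,v)\big]dv .
\end{gathered}
\end{equation}
Then $2\bra Y_s,Y_t\ket=\int_0^s\!\int_0^t\Sigma$.
\end{lemma}

\begin{proof}
Assume \eqref{gram}. We have $\dot Y=R(x+\dot M)$ and $a=x+r(x+\dot M)$. The second identity shows that the integrand in \eqref{gram} solves \eqref{V}, so it equals $V$. The first then shows that twice the Gram kernel of $\dot Y$ is $R(D+2\gamma V)R^\dagger$.

It remains to identify this with \eqref{Sigma}, for which one example suffices. Let $x$ be a centred Gaussian process with covariance $D/2$, and let $t_1<t_2<\dots$ be independent Poisson points of rate $1/\gamma$. Let $b_j$ be $x_{t_j}$ plus an independent centred Gaussian of variance $1-D(t_j,t_j)/2$. Put
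\[
A_j=b_j-\gamma\sum_{k<j}G(t_j,t_k)A_k,\qquad
Y_t=\gamma\sum_{t_j\le t}A_j,\qquad a_t=x_t-\int G(t,s)\,dY_s .
\]
All moments are finite, since $G$ is bounded. Given $x$, the process $M=Y-\int a$ is a martingale, and \eqref{gram} holds in $L^2$.

With $J=\gamma\sum_j\delta_{t_j}$ we have $\dot Y=\sum_k(-1)^k(JG)^kJb$. For two strictly decreasing chains of times, the Poisson moment formula gives
\[
\E\prod_iJ(s_i)\prod_jJ(s'_j)=\prod_{i,j}\big[1+\gamma\delta(s_i-s_j')\big].
\]
So twice the covariance of $\dot Y$ is \eqref{Sigma}. Here $V(t)$ is the mean square of $A$ at a point placed at $t$, and the event that there is no earlier point gives $V(t)\ge e^{-t/\gamma}$. The event that $[0,t_*]$ contains exactly one point gives $\alpha\Sigma\ge\kappa_0I$.
\end{proof}

\subsection{Existence and Response}

By Lemma \ref{L1} the noise in \eqref{eff} contains an independent Brownian motion $B$. So \eqref{eff} is a special case of
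\begin{equation}\label{one}
q_t=q_0+\sqrt\kappa\,B_t+\phi_t-\alpha\int_0^t\big[(I+r)\,m(q)\big](s)\,ds .
\end{equation}
Here $\kappa>0$, and $r$ is any causal kernel with $\sup_t\|r(t,\cdot)\|_2\le\rho$. The process $\phi$ is independent of $(q_0,B)$, and its step approximations on dyadic grids converge to it in measure.

The drift is bounded. Given $\phi$, Girsanov's theorem therefore provides a solution, unique in law, with an explicit density relative to the driftless process. At any given positive time the latter avoids the countably many discontinuities of $m$. Hence the density is recovered in probability, and so in $L^1$, if we freeze $m(q)$ on finer and finer grids or mollify $m$. In particular the Euler scheme converges in total variation, and jointly with $B$ in law. The scheme is an explicit function of $q_0$ and $\sqrt\kappa B+\phi$, so the law of $q$ does not depend on how the noise is split.

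Adding $\epsilon\psi$ to the field amounts to shifting $B$. So the response exists, is causal, and satisfies
\begin{equation}\label{resp}
\int G(t,s)\psi(s)\,ds=\kappa^{-1/2}\,\E\Big[m(q_t)\int\psi\,dB\Big].
\end{equation}

\begin{lemma}\label{L2}
Let $q,q'$ solve \eqref{one} with deterministic $(\phi,r)$ and $(\phi',r')$. Put $\epsilon=\sup_{[0,t]}|\phi-\phi'|+\|r-r'\|_{L^2([0,t]^2)}$. Then for $s\le t$,
\[
|\E\,m(q_t)-\E\,m(q'_t)|+|\E\,m(q_t)m(q_s)-\E\,m(q_t')m(q_s')|\le K\epsilon ,
\]
where $K$ depends only on $\alpha,\kappa,\rho,t_*$ and the bounds in (H2). In particular $|G|\le K$.
\end{lemma}

\begin{proof}
We first bound densities. Let $h\ge0$ be bounded and integrable, let $F$ be an event known at time $s$, and put $H(t)=\sup_x\E[h(x+q_t)1_F]$. It\^o's formula for $q-\phi$, applied to the heat-kernel smoothing of $h$, gives
\[
H(t)\le K\|h\|_1(t-s)^{-1/2}\,\Prob(F)+K\int_s^t(t-v)^{-1/2}H(v)\,dv .
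\]
Iteration removes the last term. So the density of $q_t$ given the past at $s$ is at most $K(t-s)^{-1/2}$. If $p_0$ has a bounded density, the same argument from $s=0$ bounds the density of $q_t$ by $K$.

By mollifying $m_1$ we may take $m$ Lipschitz; no constant will depend on the mollification. Let $\tilde q$ solve \eqref{one} with the same $q_0$ and $B$, with $\phi'$, and with the memory term $r\,m(q)$ of the first solution. When $d=(q-\phi)-(\tilde q-\phi')$ exceeds $\epsilon$ in modulus, the monotone part $m_1$ pushes it towards zero. Gronwall's inequality gives $|q-\tilde q|\le K\epsilon$. Hence
\[
|m(q_v)-m(\tilde q_v)|\le K\epsilon+h(q_v),\qquad h(x)=m_1(x+K\epsilon)-m_1(x-K\epsilon).
\]
Since $\|h\|_1\le K\epsilon$, the density bounds give
\[
\E\,h(q_v)\le K\epsilon,\qquad \E\,h(q_v)h(q_w)\le K\epsilon^2|v-w|^{-1/2}.
\]
The kernel $|v-w|^{-1/2}$ is bounded on $L^2[0,t]$, so $\E\int_0^t|r\,m(q)-r'm(\tilde q)|^2\le K\epsilon^2$. Up to the factor $\alpha$, this integrand is the squared error in the drift with which $\tilde q$ solves the primed equation. By Girsanov's theorem and Pinsker's inequality, the laws of $\tilde q$ and $q'$ are within $K\epsilon$ in total variation. This proves the estimate. It implies $|\int G(t,s)\psi(s)ds|\le K\|\psi\|_1$, so $|G|\le K$.
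\end{proof}

\subsection{Uniqueness}

Let $\Phi$ map an admissible pair to the right-hand sides of \eqref{closed}. For two admissible pairs put
\[
e(t)=\sup_{s\le t}|C-C'|^2(t,s)+\int_0^t|G-G'|^2(t,s)\,ds,
\]
and define $\hat e$ in the same way from their images under $\Phi$.

\begin{lemma}\label{L3}
We have $\hat e(t)\le K\int_0^te$, where $K$ depends on the pairs only through a bound on $G$ and $G'$. Hence \eqref{closed} has at most one admissible solution.
\end{lemma}

\begin{proof}
Work on $[0,t]$ and put $\epsilon^2=\int_0^te$. From $r-r'=-R(G-G')R'$, from \eqref{V} and from Gronwall's inequality, the $L^2$ norms of $r-r'$ and $V-V'$ are at most $K\epsilon$.

Let $b=\gamma e^{-t_*/\gamma}$, so that $2\gamma V-b\ge b$. Choose $\lambda>0$ so small that
\[
S=D+bI-2\lambda(I+G)(I+G)^\dagger\ \ge\ bI/2
\]
for both pairs. By Lemma \ref{L1} we can realize both noises on four common Brownian motions, as
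\[
\eta=\sqrt\lambda\,(\dot B^1+\dot B^2)+RS^{1/2}\dot B^3+R\sqrt{2\gamma V-b}\;\dot B^4 .
\]
The identity
\[
S^{1/2}-S'^{1/2}=\int_0^\infty e^{-xS^{1/2}}(S-S')\,e^{-xS'^{1/2}}dx
\]
bounds the Hilbert--Schmidt norm of its left side by $K\epsilon$. So $\eta-\eta'$ is the sum of $(\sqrt{2\gamma V-b}-\sqrt{2\gamma V'-b})\dot B^4$ and of operators with Hilbert--Schmidt norm at most $K\epsilon$ applied to white noise. Using Doob's inequality for the first term, we get $\E\sup_{s\le t}|\int_0^s(\eta-\eta')|^2\le K\epsilon^2$.

Now condition on $B^2,B^3,B^4$ and apply Lemma \ref{L2} with $B=B^1$. This bounds the change in the correlation by $K\epsilon$. It also bounds the change in $\E[m(q_t)|B^2,B^3,B^4]$ by $K\epsilon$ in mean square norm. By \eqref{resp} with $B=B^2$, the response at time $t$ then changes by at most $K\epsilon$ in $L^2$.
\end{proof}

\section{The Limit $N\to\infty$}

\subsection{Limits under the Reference Law}

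Fix a countable set of times containing the dyadic multiples of $t_*$ and the times at which we wish to observe $q$. Let $f_1,f_2,\dots$ list the vectors $Y_t$, $Y_t^*$, $Y_t^1$, $W_t$, $a_t$ and $a_t^3/N$ (coordinatewise) at these times. They depend only on the environment, and their norms are tight. Let $\cD$ consist of all their inner products, together with $c_t,\zeta_t,U_t$.

We cannot yet exclude that a few coordinates are of order $\sqrt N$. So we relabel the $\mu$ in decreasing order of $\sum_j2^{-j}(f_j^\mu)^2/(1+\|f_j\|^2)$, and put $\hat f^\mu=f^\mu/\sqrt N$. Then
\begin{equation}\label{order}
(\hat f_j^\mu)^2\le2^j\alpha(1+\|f_j\|^2)/\mu .
\end{equation}
Any subsequence has a further subsequence along which $\cD$ and all $\hat f^\mu$ converge jointly in law under $\Prob_0$. We keep the same symbols for the limits, call them the \emph{data}, and regard the limiting $f$ as vectors in a Hilbert space. By the continuity noted after \eqref{cont}, the limits extend measurably to all times and time integrals pass to the limit.

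Under $\Prob_0$ the strategies of trader $1$ are independent of the environment. By \eqref{order} and Lindeberg's theorem, given the data, the fields $\bX(f)$ converge to
\begin{equation}\label{CLT}
\bX(f)=\text{(centred Gaussian)}+2\sum_{\mu\ge1}(\omega^\mu,\xi^\mu)\hat f^\mu .
\end{equation}
The two terms are independent. The components $O$ and $X$ are uncorrelated, and each has total covariance $2\alpha\bra f,g\ket$. Since $\hat W=\hat Y^1=0$, the fields of $W$ and $Y^1$ are Gaussian. By \eqref{once}, $-X(Y^1)=\sqrt{\kappa_0}\,B$ for a Brownian motion $B$ independent of $X(Y-Y^1)$.

By \eqref{R1} and \eqref{R2}, the limiting $W$ has orthogonal increments, and $\|W_t-W_s\|^2\le L|t-s|$ with $L$ a finite function of $\cD$. By Bessel's inequality, $\bra f,dW_s\ket$ has an $L^2$ density of norm at most $\sqrt L\|f\|$. Define $r$ by $\bra a_t,dW_s\ket=r(t,s)\,ds$. It is causal by \eqref{R1}, and $\sup_t\|r(t,\cdot)\|_2<\infty$. With $\mathcal R=I+r$, relation \eqref{R2} gives
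\begin{equation}\label{YW}
\int\psi(s)\,\bra Y_t,dW_s\ket=\int_0^t(\mathcal R\psi)(s)\,ds .
\end{equation}

\subsection{The Likelihood Ratio as a Gaussian Shift}

Take a dyadic grid of mesh $\delta$, and put $\Delta_k=W_{(k+1)\delta}-W_{k\delta}$ and
\[
\Lambda^\delta=\exp\sum_k\Big[\tfrac12\,\bmm_{k\delta}\cdot\bX(\Delta_k)-\tfrac{\alpha}4\,|\bmm_{k\delta}|^2\|\Delta_k\|^2\Big].
\]
Then $\log\Lambda_N-\log\Lambda^\delta\to0$ in $\Prob_0$-probability when $N\to\infty$ and then $\delta\to0$. To see this, expand \eqref{LR}:
\[
\log\Lambda_N\approx\sum_\ell u_\ell\beta_\ell-\tfrac12\sum_\ell u_\ell^2\beta_\ell^2 .
\]
Freeze $m$ in $\beta_\ell$ at the preceding grid time. The error in the first sum is a martingale. Its bracket, and the compensator of the error in the second sum, are $O(\sqrt\delta)$ in probability by \eqref{cont}. After freezing, the first sum is exactly the linear term of $\log\Lambda^\delta$. In the second, $\beta_\ell^2=(\omega_1^{\mu_\ell})^2+(\xi_1^{\mu_\ell})^2m_{k\delta}^2$. The law of large numbers given the environment replaces both squares by $\frac12$, and \eqref{R1}, \eqref{R2} then give the quadratic term.

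In the limit, condition on the data, on $q_0$ and on the signs $(\omega^\mu,\xi^\mu)$ in \eqref{CLT}. By \eqref{R1}, $\bX(\Delta_k)$ is independent of the earlier increments and of $\bmm_0,\dots,\bmm_{k\delta}$. So $\Lambda^\delta$ has mean one. Moreover, under the weight $\Lambda^\delta$ the fields
\begin{equation}\label{shift}
\tilde\bX(f)=\bX(f)-\alpha\sum_k\bmm_{k\delta}\,\bra f,\Delta_k\ket
\end{equation}
have the joint law which the $\bX(f)$ have without the weight. Indeed, let $Z$ be a linear combination of the Gaussian parts of the fields, and let $\tilde Z=Z-\frac12\sum_k\bmm_{k\delta}\cdot\E[Z\,\bX(\Delta_k)]$. The Cameron--Martin shift generated by $Z$ turns $\E[\Lambda^\delta e^{\tilde Z}]$ into $e^{\E Z^2/2}$ times the mean of $\Lambda^\delta$ with shifted $\bmm_{k\delta}$. The shift is deterministic and preserves the independence just noted, so this mean is again one.

Pass to a subsequence along which $\Lambda_N$ also converges, jointly, to some $\Lambda$. At the grid times $m$ is almost surely continuous at $q$, by (H2), so $\Lambda^\delta\to\Lambda$ in probability. Uniform integrability gives $\E\Lambda=1$, so the convergence holds in $L^1$. The limit law under $\Prob$ is thus the total variation limit of the laws weighted by $\Lambda^\delta$. In particular the data have the same law as under $\Prob_0$, whatever $\theta'$ is.

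Insert \eqref{shift} into \eqref{qY} and use \eqref{YW}. Under $\Lambda^\delta$ the score is exactly the Euler scheme $q^\delta$ of
\begin{equation}\label{cavity}
q_t=q_0+\int_0^t\theta'-\tilde X(Y_t)-\alpha\int_0^t[\mathcal R\,m(q)](s)\,ds .
\end{equation}
This is of the form \eqref{one}; the condition on $\phi$ holds for almost all data, by the last bound in \eqref{apriori}. \emph{Given the data, the limit of $q$ under $\Prob$ is therefore the solution of \eqref{cavity}.} The fields have bounded conditional second moments, so \eqref{shift} also gives, conditionally on the data,
\begin{equation}\label{moment}
\E[\bmm_t\cdot\bX(f)]=\lim_{\delta\to0}\E[m(q^\delta_t)\tilde X(f)]
+\alpha\int\E[\bmm_t\cdot\bmm_s]\,\bra f,dW_s\ket .
\end{equation}

\subsection{The Sum Rule}

From now on $\theta'=\theta$, so that the traders are exchangeable. Let $\bar a$ be $a$ with trader $1$ included. By definition,
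\[
2\alpha\bra f,\bar a_t\ket=\frac1N\sum_i\bmm_{i,t}\cdot\bX_i(f).
\]
Up to $o(1)$, $\cD$ is a symmetric function of the traders. To see this, replace $a$ by $\bar a$, include trader $1$ in $c$, and count it in $u_\ell$ only if it tosses. The last change moves $u_\ell$ by at most $2/n_\ell$.

Take $f=Y_s$, $\bar a_s$ or $\bar a_s^3/N$. Multiply the identity by a bounded continuous function of the symmetrized $\cD$, and take expectations. All $N$ terms contribute equally, and they are bounded in $L^2$ by \eqref{apriori}. Direct substitution gives $\bX(\bar a_s)\approx\bX(a_s)+\alpha\bmm_s$ and $\bX(\bar a_s^3/N)\approx\bX(a_s^3/N)$. In the limit, therefore,
\begin{equation}\label{sum}
2\alpha\bra f,a_t\ket=\E[\bmm_t\cdot\bX(f)\,|\,\cD]+
\begin{cases}\alpha\,\E[\bmm_t\cdot\bmm_s\,|\,\cD],&f=a_s,\\ 0,&f=Y_s\text{ or }a_s^3/N.\end{cases}
\end{equation}
In the same way $c_t=\E[m_t^2|\cD]$.

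\subsection{The Noise is Gaussian}

Take $f=a_t^3/N$. By \eqref{order} its rescaled coordinates $(\hat a_t^\mu)^3$ are summable uniformly in $N$. So $\bX(f)$ has no Gaussian part, and $f$ is orthogonal to $W$. Then \eqref{moment} and \eqref{sum} read
\[
\zeta_t=\E\Big[\sum_\mu(\hat a_t^\mu)^3\,\xi^\mu\,m(q_t)\,\Big|\,\cD\Big].
\]
Reversing $\xi^\mu$ changes the driving path in \eqref{cavity} by at most $4\hat Y_t^{*\mu}$ on $[0,t]$. By Lemma \ref{L2}, $|\E[\xi^\mu m(q_t)|\text{data}]|\le L'\hat Y^{*\mu}_t$, where $L'$ is a finite function of $\cD$ that does not depend on $t$. H\"older's inequality gives $\zeta_t\le L'\zeta_t^{3/4}U_t^{1/4}$, that is,
\begin{equation}\label{nocond}
\zeta_t\le L'^4\,U_t .
\end{equation}

Return to finite $N$. A bid on $\mu$ has conditional fourth moment at most $K(1+(a^\mu)^4)$. So the compensator of $U$ grows at rate at most $K(U+\zeta+1/N)$. Let $\tau$ be the first time at which $\int_0^t(\zeta-kU)_+$ reaches $\epsilon$. Gronwall's inequality gives
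\[
\E\,U_{t_*\wedge\tau}\le K_k(\epsilon+1/N),
\]
while \eqref{nocond} gives $\limsup_N\Prob(\tau\le t_*)\le\Prob(L'^4>k)$. Let $N\to\infty$, then $\epsilon\to0$, then $k\to\infty$. We find that $U$ vanishes in the limit, and by \eqref{nocond} so does $\zeta$. Hence all $\hat f^\mu$ vanish, the fields \eqref{CLT} are Gaussian, and \eqref{R3} holds.

\section{The Order Parameter Equations}

\subsection{Identification of the Kernels}

Condition on $\cD$, and let $C$ and $G$ be the correlation and response functions of \eqref{cavity}. They are admissible: $G$ is bounded by Lemma \ref{L2}, and $C$ is continuous because by \eqref{R3} the Gaussian noise has continuous paths. Put $D=1+C$ and
\[
x_t=a_t+\int G(t,s)\,dY_s .
\]

We evaluate the first term in \eqref{moment}. By \eqref{R3} and Bessel's inequality, $-2\alpha\bra f,dY_s\ket=\psi(s)\,ds$ with $\psi\in L^2$. The variables $\tilde X(f)$ and $\kappa_0^{-1/2}\int\psi\,dB$ have the same covariance with the noise $-\tilde X(Y)$, so their difference is independent of $q^\delta$. By \eqref{resp},
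\[
\lim_{\delta\to0}\E[m(q^\delta_t)\tilde X(f)]=-2\alpha\Big\bra f,\int G(t,s)\,dY_s\Big\ket .
\]
With \eqref{moment} and \eqref{YW}, the sum rule \eqref{sum} becomes
\[
2\bra a_s,x_t\ket=(\mathcal RD)(s,t),\qquad
2\bra Y_s,x_t\ket=\int_0^s(\mathcal RD)(v,t)\,dv .
\]
By continuity in probability these hold almost surely for any given $s$ and $t$. They imply
\begin{equation}\label{xx}
\bra M_s,x_t\ket=0,\qquad
2\bra x_s,x_t\ket=(D+QD)(s,t),\qquad Q=(I+G)\mathcal R-I .
\end{equation}

A Gram kernel is symmetric, so $QD=DQ^\dagger$. Thus $Q^\dagger$ is symmetric for the seminorm $|\psi|_D^2=\int\psi\,D\psi$. Repeated use of the Cauchy--Schwarz inequality gives, for $n$ a power of two,
\[
|Q^\dagger\psi|_D^{\,n}\le|\psi|_D^{\,n-1}\,|(Q^\dagger)^n\psi|_D .
\]
But $Q$ is a square-integrable Volterra kernel, so $\|Q^n\|^{1/n}\to0$ \cite{Tri}. Hence $QDQ^\dagger=0$. Since $D(s,t)=\E\,\bmm_s\cdot\bmm_t$, this means that $Q\bmm=0$ almost surely. It has two consequences.

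First, $\mathcal R\,m(q)=(I+G)^{-1}m(q)$ almost surely. A change of field gives an equivalent law of $q$, so this holds for every field $\theta'$. By uniqueness in law we may replace $\mathcal R$ by $R=(I+G)^{-1}$ in \eqref{cavity}.

Second, $QD=0$. Together with $c_t=C(t,t)$, the relations \eqref{xx} and \eqref{R3} are then exactly the hypotheses \eqref{gram}, for almost all times and including the diagonal. By Lemma \ref{L1}, the noise in \eqref{cavity} has covariance $2\alpha\bra Y_s,Y_t\ket=\alpha\int_0^s\!\int_0^t\Sigma$.

So \eqref{cavity} is \eqref{eff}, and $(C,G)$ solves \eqref{closed}. By Lemma \ref{L3} this solution depends neither on $\cD$ nor on the subsequence. Since \eqref{cavity} was obtained for every $\theta'$, with the same law of the data, the Theorem is proved. \qed

\subsection{Vanishing Decision Noise}

\begin{corollary}
Let $p_0$ have a bounded density. Let $m_T$ be non-decreasing rules which satisfy (H1) and tend to $\sgn$ pointwise away from $0$ as $T\to0$. Then the solutions $(C_T,G_T)$ converge, in the sense that $\sup_te(t)\to0$, to the unique admissible solution of \eqref{closed} for $m=\sgn$.
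\end{corollary}

\begin{proof}
By \eqref{resp}, $\|G_T(t,\cdot)\|_2\le\kappa_0^{-1/2}$. Gronwall's inequality for $r=-G-Gr$ then gives a uniform $\rho$, and Lemma \ref{L2} bounds $G_T$ uniformly.

For any $\epsilon>0$ and small $T$ we have $|m_T-\sgn|\le\epsilon+2\cdot1_{[-\epsilon,\epsilon]}$. By the density bound and Pinsker's inequality, replacing $m_T$ by $\sgn$ changes the expectations in Lemma \ref{L2} by $o(1)$, uniformly in $\phi$ and the times. As in the last step of Lemma \ref{L3}, $(C_T,G_T)$ is therefore within $o(1)$ of its image under the map $\Phi$ for $m=\sgn$. By Lemma \ref{L3} and Gronwall's inequality the family is Cauchy, and its limit is the unique fixed point of $\Phi$.
\end{proof}

\section{Relation Between the Present Proof and Previous Work}

\subsection{The Generating Functional Derivation}

The equations \eqref{Sigma}--\eqref{closed} are due to Coolen and Heimel \cite{CH}, as is the representation of $\Sigma$ by a Poisson average which we use in Lemma \ref{L1}. Their path integral and disorder average are replaced here by the product \eqref{LR}. Their conjugate order parameters are replaced by inner products with one explicit vector $W$, and their saddle-point equations by the sum rule \eqref{sum} and the symmetry of \eqref{xx}. Lemmas \ref{L2} and \ref{L3} and Section 5.4 have no counterpart in \cite{CH}. They are the cost of turning the derivation into a proof.

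\subsection{Rigorous Dynamical Mean-Field Theory}

The closest rigorous result we know is that of Fan and Wang \cite{FW} on multi-pass stochastic gradient descent, whose limit is also driven by a Poisson process. Following \cite{CCM}, they compare the $N$-dimensional dynamics with a time discretization, reduce the latter to approximate message passing, and then remove the discretization. They assume twice differentiable nonlinearities. Dandi et al.\ \cite{DGPZ} make the cavity method \cite{MPV} rigorous for finitely many Lipschitz iterations, using bounds on derivatives of all orders with respect to the disorder.

Both routes must control how a perturbation spreads through the whole system. We never compare two different trajectories of the environment. Our only stability estimates concern the scalar equation \eqref{one}, which is why a jump in $m$ can be accommodated.

\subsection{Origin of the Tools}

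Girsanov transformations entered disordered dynamics through the large deviation approach of Ben Arous and Guionnet \cite{BAG}. Hiding one individual among others who answer at random is the `privacy blanket' of Balle et al.\ \cite{BBGN}. The passage from $\Prob_0$ to $\Prob$ is Le Cam's third lemma \cite{vdV}. Volterra equations like \eqref{V} describe stochastic gradient descent for least squares \cite{PLPP}. Uniqueness by contraction of the kernels follows the pattern of \cite{CCM}, and the iterated Cauchy--Schwarz inequality is the classical argument for symmetrizable operators \cite{Lax}.

\section{Discussion}

Under (H1) and (H2) we have proved that the equations of \cite{CH} have a unique solution and describe the on-line minority game on every finite time interval. The proof holds for all $\alpha$ and all learning rates, and makes no assumption of ergodicity. It also puts the noise covariance in the closed form $R(D+2\gamma V)R^\dagger$, where by \eqref{R3} the function $V$ is the time-dependent mean square of the total bid.

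Some cases claimed in \cite{CH} remain unproved. If decisions can be certain, as at $T=0$ or for noise of bounded support, there may be no coin tossers among whom to hide. The Corollary reaches the $T=0$ equations only when $N\to\infty$ is taken first. For a discontinuous rule started from $q_i(0)=0$, the density bound in Lemma \ref{L2} degenerates like $t^{-1/2}$, which is too singular for our Gronwall arguments. Finally, we have not addressed the limit $t\to\infty$, which \cite{CH} treats under additional assumptions.

\end{document}
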